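# Which Assumptions Speed Up Copeland Winner Identification in Dueling Bandits with Indifferences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of identifying a Copeland winner from ternary feedback depends on what is assumed about the preferences. We treat at once all assumptions on the preference relation that survive the removal of arms. For $n$ arms and a normalized Copeland score gap $\varepsilon$, every such assumption is of one of two kinds. If it permits arbitrary two-valued results between two groups of arms, about $n/\varepsilon^2$ duels are needed, as with no assumption at all. Otherwise about $n/\varepsilon$ duels suffice. Both statements hold once $n$ is polynomially large in $1/\varepsilon$, and one algorithm attains both bounds without being told the assumption. When strict preference is transitive, we obtain a full classification by forbidden configurations: exact identification is at most near-linear or else quadratic, and the rate at gap $\varepsilon$ is at most $n$, or $n/\varepsilon$, or $n/\varepsilon^2$. Without this axiom, other rates such as $n/\sqrt\varepsilon$ occur.

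## 1 INTRODUCTION

In a dueling bandits problem with indifferences, a learner repeatedly compares two arms and observes a win, a loss or a tie. Bengs, Haddenhorst and Hüllermeier (2024) introduced the task of finding a Copeland winner in this model. They showed that it takes quadratically many duels in the worst case, and near-linearly many under four transitivity axioms, which together say that the arms are weakly ordered.

Most models of indifference lie between these extremes. If ties arise because small differences in utility go unnoticed, indifference is not transitive (Luce, 1956). The same holds if ties arise from conflicting criteria. In models with latent features, even strict preference may be cyclic. One would like to know which of these structures reduce the number of duels, and by how much.

The dependence on the Copeland scores raises a related question. If the winner leads by a fraction $\varepsilon$ of the available points, the lower bound of Bengs et al. charges at most about $1/\varepsilon$ comparisons per arm. Estimating a score by sampling opponents costs $1/\varepsilon^2$. We show that a single combinatorial property of the assumption decides whether the larger price must be paid.

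**Outline and Contributions**

1. **Assumptions that do not help (Section 2.2):** Every class of unbounded Natarajan dimension is as hard as the unrestricted problem, at every score gap and up to logarithms.
2. **One algorithm for all other assumptions (Section 3):** On every other class, the algorithm COWINET reduces the cost per arm from $1/\varepsilon^2$ to $1/\varepsilon$. It remains correct if the assumption is false.
3. **A classification under transitive strict preference (Section 4):** Keeping only the first of the four axioms, we determine which classes admit near-linear learners, and the rate of every other class. An example shows that the remaining three axioms do not suffice for this classification.

## 2 PROBLEM FORMULATION

There are $n$ arms. A duel of $i$ and $j$ returns an independent draw from an unknown distribution on the outcomes $i\succ j$, $i\cong j$ and $i\prec j$. For each pair, the probability of the mode exceeds the other two by at least $\Delta\in(0,1/2]$.

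We record the mode as $G(i,j)=1,0,-1$ respectively, put $G(i,i)=0$, and call $G$ the *relation* of the instance. From now on, "beats", "indifferent" and $\succ$ refer to $G$. Let
$$s(i)=\frac1n\sum_jG(i,j),\qquad g_i=\max_js(j)-s(i).$$
The Copeland score of $i$, with half a point per indifference, is $(n-1+ns(i))/2$. An arm with $g_i<\varepsilon$ is an *$\varepsilon$-winner*. The $1/n$-winners are exactly the Copeland winners.

A *class* $\mathcal H$ is a set of relations that is closed under relabeling and deleting arms. Every system of axioms of the form "for all arms $i,j,k,\dots$" defines a class.

Fix $\delta\le1/10$. Let $N_{\mathcal H}(n,\varepsilon)$ be the least $N$ such that some learner, on every $n$-arm instance with relation in $\mathcal H$, returns an $\varepsilon$-winner within $N$ duels with probability at least $1-\delta$. Our lower bounds on $N_{\mathcal H}$ use instances with only one $\varepsilon$-winner. They therefore also apply to exact identification when the winner is promised to lead by $\varepsilon$.

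Throughout, $n$ is large and $1/n\le\varepsilon\le1/400$. The symbols $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\ln(n/\delta)$, which may depend on $\mathcal H$.

A *chain* is a set of arms linearly ordered by $\succ$, and an *antichain* is a set of pairwise indifferent arms. A *block* is a set of one of these two *types*.

The relation $G$ *shatters* a set $S$ of arms if two distinct outcomes can be chosen for each $c\in S$ so that all $2^{|S|}$ combinations occur among the rows $G(i,\cdot)$ restricted to $S$. The *dimension* of $G$ is the size of a largest shattered set (Natarajan, 1989). A class is *universal* if its members have unbounded dimension. Equivalently, for some two outcomes, every finite table of these outcomes occurs between two groups of arms (Lemma B.3).

### 2.1 RELATED WORK

The closest work is that of Bengs et al. (2024). Without indifferences, Zoghi et al. (2015) estimate Copeland scores by sampling opponents, and Saad, Thuot and Verzelen (2026) give nearly matching instance-dependent bounds when a Condorcet winner exists.

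For noiseless tournaments, quadratic lower bounds are due to Gutin et al. (2018), Maiti and Dey (2016) and Mande et al. (2023). Beretta et al. (2021) obtain $\Theta(n\ell)$ when the winner has $\ell$ losses. Daskalakis et al. (2011) study sorting and selection in partial orders of bounded width, and Mande et al. (2025) contrast the costs of learning matchings and half graphs. All of these results concern particular assumptions. We know of no earlier classification over all classes for the Copeland winner.

Several of our tools have a history.

- Comparing arms on common samples is used by Baharav and Tse (2019) and Saad, Blanchard and Verzelen (2023).
- That the rows of a low-dimensional matrix can be joined by a short tree goes back to Chazelle and Welzl (1989).
- Lemma B.3 adapts the random ordering argument of Nešetřil and Rödl (1978). The divergence bound after it is an easy case of the coin problem of Lee and Valiant (2021).
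- Lemma D.1 is related to the use of excluded star patterns in active learning (Hanneke and Yang, 2015).

### 2.2 LOWER BOUNDS

**Theorem 2.1.** *Every universal class satisfies*
$$N_{\mathcal H}(n,\varepsilon)=\Omega\Big(\frac1{\Delta^2}\min\Big\{\frac n{\varepsilon^2},\frac{n^2}{\ln n}\Big\}\Big).$$

Universality gives no control over the results inside the two groups, and these could single out the winner. The proof (Appendix B) first makes both groups blocks. It then uses the table between them to cancel the score differences among linearly many arms.

## 3 LEARNING ALGORITHM

A *query* to a pair consists of $\lceil2\Delta^{-2}\ln(6n^2/\delta)\rceil$ duels and returns the most frequent outcome. Answers are stored and reused. By Hoeffding's inequality, all pairs are answered correctly with probability at least $1-\delta/2$. For upper bounds it therefore suffices to count queries to $G$, allowing a further error probability of $\delta/2$.

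### 3.1 SCORE DIFFERENCES

Let $\rho(i,j)$ be the fraction of arms $c$ with $G(i,c)\ne G(j,c)$. Comparing $i$ and $j$ with the same random opponent gives an unbiased estimate of $s(i)-s(j)$ with variance at most $4\rho(i,j)$. We join similar arms by a tree of logarithmic depth and add these estimates along its edges. Below, $\lambda=\ln(n/\delta)$ and $C_0$ is a large absolute constant.

**Algorithm 1: ESTIMATE$(K,\alpha)$**

1. Query each arm of $K$ against the same $\lceil C_0\lambda/\alpha\rceil$ random opponents. Let $\hat\rho$ be the resulting empirical version of $\rho$.
2. Put $L=\lceil\log_2(1/\alpha)\rceil$ and let $K_0$ consist of one arm of $K$, the root. For $l=1,\dots,L$, extend $K_{l-1}$ to a maximal set $K_l\subseteq K$ with pairwise $\hat\rho>2^{-l}$. Put $K_{L+1}=K$.
3. Give each $i\in K_l\setminus K_{l-1}$ a parent $j\in K_{l-1}$ with $\hat\rho(i,j)\le2^{1-l}$. Estimate $s(i)-s(j)$ from $\lceil C_0\lambda2^{3-l}(L+1)^2/\alpha^2\rceil$ fresh common opponents.
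4. Return, for each arm, the sum of the estimates on its path to the root.

### 3.2 COWINET

COWINET (COpeland WInner by NETs) combines these estimates with successive elimination.

**Algorithm 2: COWINET**

1. Let $K$ be the set of all arms and let $\eta=2$.
2. While $\eta\ge\varepsilon$ and $|K|>1$: run ESTIMATE$(K,\eta/8)$, keep the arms whose estimate is within $\eta/4$ of the largest, and halve $\eta$.
3. Return any arm of $K$.

**Theorem 3.1.** *Consider any instance. Let $v\ge1$ bound its dimension, let $i^*$ be a Copeland winner, and put $\varepsilon'=\max\{\varepsilon,\min_{j\ne i^*}g_j\}$. With probability at least $1-\delta$, COWINET returns an $\varepsilon$-winner within*
$$\tilde O\Bigg(\frac1{\Delta^2}\Bigg(\sum_{j\ne i^*}\frac1{\max\{g_j,\varepsilon\}}+\frac{n^{1-1/v}}{\varepsilon'^2}\Bigg)\Bigg)$$
*duels. Neither the algorithm nor the hidden factors depend on $v$.*

The proofs for this section are in Appendix C. Combining Theorems 2.1 and 3.1 gives our first main result.

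**Corollary 3.2 (Dichotomy).** *Every class $\mathcal H$ satisfies exactly one of the following.*

*(i) It is universal, and $N_{\mathcal H}(n,\varepsilon)=\tilde\Theta(\Delta^{-2}\min\{n/\varepsilon^2,n^2\})$ for all $\varepsilon$.*

*(ii) Its members have dimension at most some $v\ge1$, and $N_{\mathcal H}(n,\varepsilon)=\tilde O(\Delta^{-2}n/\varepsilon)$ for all $\varepsilon\ge n^{-1/v}$.*

Some restriction on $\varepsilon$ in (ii) is necessary (Remark B.4).

Bengs et al. prove their lower bounds for learners that are correct with probability $1-\delta$ on every instance. Call such learners *robust*. Among them, COWINET is nearly optimal for all classes that allow many tied arms.

**Corollary 3.3.** *Let $\mathcal H$ contain arbitrarily large antichains. There is $c>0$ such that, for $\varepsilon\ge n^{-c}$, the least worst-case cost on $\mathcal H$ of a robust learner is $\tilde\Theta(\Delta^{-2}n/\varepsilon^2)$ if $\mathcal H$ is universal, and $\tilde\Theta(\Delta^{-2}n/\varepsilon)$ otherwise. COWINET attains both.*

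For models with finitely many parameters per arm, a learner that knows the model needs no restriction on $\varepsilon$.

**Theorem 3.4.** *If $\mathcal H$ has $n^{O(n)}$ members on $n$ arms, then $N_{\mathcal H}(n,\varepsilon)=\tilde O(\Delta^{-2}n/\varepsilon)$ for all $\varepsilon$. This holds whenever the arms have unknown features in $\mathbb R^r$, with $r$ fixed, and $G(i,j)$ is determined by the signs of finitely many fixed polynomials in the features of $i$ and $j$.*

## 4 TRANSITIVITY OF PREFERENCES

We now assume that $\succ$ is transitive, so that every member of $\mathcal H$ is a partial order. Indifference need not be transitive. Apart from universality, four configurations account for all superlinear behavior.

**Definition 4.1.** Let $k\ge3$.

1. A *$k$-lonely pair* consists of $k$ arms with exactly one strict preference among them.
2. A *$k$-fork* consists of $k$ mutually indifferent blocks of size $k$ and of the same type, and one further arm. This arm beats two of the blocks and is indifferent to the others.
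3. A *$k$-crown* consists of blocks $A_1,\dots,A_k$ of one type and blocks $B_1,\dots,B_k$ of one type. Here $A_i\succ B_j$ for $i\ne j$, and all other pairs from different blocks are indifferent. The crown is *thin* if all blocks have size $1$ and *thick* if all have size $k$.

**Theorem 4.2.** *Let $\mathcal H$ be a class of partial orders.*

*(i) If $\mathcal H$ contains arbitrarily large lonely pairs or arbitrarily large thin crowns, then $N_{\mathcal H}(n,1/n)=\tilde\Theta(n^2/\Delta^2)$. Otherwise $N_{\mathcal H}(n,1/n)=\tilde O(n/\Delta^2)$.*

*(ii) There is $c>0$ such that, for $n^{-c}\le\varepsilon\le c$,*
$$\Delta^2N_{\mathcal H}(n,\varepsilon)=\begin{cases}\tilde\Theta(n/\varepsilon^2)&\text{if $\mathcal H$ is universal,}\\ \tilde\Theta(n/\varepsilon)&\text{if not, but it contains arbitrarily large forks or thick crowns,}\\ \tilde O(n)&\text{otherwise.}\end{cases}$$

The last case is the hardest (Appendix D). The learner cannot afford to estimate every score to precision $\varepsilon$. Instead it tests, with logarithmically many queries per arm, whether the arm could be much better than those already examined. Excluding forks and thick crowns is exactly what guarantees that this test always has an informative query.

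The table lists some consequences, omitting logarithms and the factor $\Delta^{-2}$.

| Assumption | Exact winner | Gap $\varepsilon$ |
|---|---|---|
| Weak orders; partial orders of bounded width | at most $n$ | at most $n$ |
| Disjoint unions of chains | $n^2$ | at most $n$ |
| Semiorders; interval orders; Pareto dominance with a fixed number $r\ge2$ of criteria | $n^2$ | $n/\varepsilon$ |
| All partial orders | $n^2$ | $n/\varepsilon^2$ |

The classes in the third row contain all forks with antichain blocks and satisfy Theorem 3.4. Their rate is therefore $n/\varepsilon$ over the whole range of $\varepsilon$.

The other three axioms of Bengs et al. hold vacuously when no pair is indifferent. They do not limit the rates to those of Theorem 4.2.

**Theorem 4.3.** *There are a class $\mathcal H$ without indifferent pairs and a constant $c>0$ such that $N_{\mathcal H}(n,\varepsilon)=\tilde\Theta(\Delta^{-2}n/\sqrt\varepsilon)$ for $n^{-c}\le\varepsilon\le c$.*

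## 5 CONCLUSION

With many arms, an assumption on the preference relation either leaves the cost of Copeland winner identification unchanged up to logarithms, or saves at least a factor $1/\varepsilon$. Under transitive strict preference, explicit configurations decide whether it saves the remaining factor $1/\varepsilon$ as well.

We have not determined all rates below $n/\varepsilon$ for general classes. In particular, we do not know whether any class has rate $n\varepsilon^{-\kappa}$ with $0<\kappa<1/2$. Logarithmic factors have not been optimized. COWINET runs in polynomial time, while the learners for Theorems 3.4 and 4.2(ii) are designed only to save duels.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $G$, $\mathcal H$ | relation of the instance, class of relations |
| $s(i)$, $g_i$ | normalized score and score gap of arm $i$ |
| $\Delta$, $\varepsilon$, $\delta$ | mode gap, score tolerance, error probability |
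| $N_{\mathcal H}(n,\varepsilon)$ | minimax number of duels |
| $\rho$ | fraction of coordinates in which two rows differ |

## B Proof of Theorem 2.1

In all lower bounds, a relation stands for the instance in which each mode has probability $(1+2\Delta)/3$ and the other outcomes have probability $(1-\Delta)/3\ge1/6$. For mixtures $p,p'$ of such distributions, bounding KL by $\chi^2$ gives
$$\mathrm{KL}(p,p')\le6\|p-p'\|_2^2.\tag{1}$$

Two random relations are *$T$-close at $a$* if, for every learner that makes at most $T$ duels involving arm $a$, the laws of its transcript under them have total variation distance at most $1/4$.

**Lemma B.1.** *Let $G$ and $G^a$ be $T$-close at $a$ for each of $m\ge20$ arms $a$. Suppose a learner stops within $N$ duels on $G$ with probability at least $0.9$, and returns $a$ on each $G^a$ with probability at least $0.8$. Then $N\ge mT/10$.*

*In particular, $N_{\mathcal H}(n,\varepsilon)\ge mT/10$ if each $G^a$, with probability at least $0.9$, lies in $\mathcal H$ and has $a$ as its only $\varepsilon$-winner.*

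*Proof.* Let $E_a$ be the event that the learner returns $a$ or requests more than $T$ duels involving $a$. In a run with at most $N$ duels, at most $2N/T+1$ of these events occur. If $N<mT/10$, some $a$ therefore has
$$\mathbb P_G(E_a)\le0.1+0.2+0.05.$$
The event $E_a$ is determined by the run stopped just before it would exceed $T$ duels involving $a$. Hence $\mathbb P_{G^a}(E_a)\le0.6$, a contradiction. For the last claim, force the learner to stop after $N_{\mathcal H}(n,\varepsilon)$ duels. ∎

**Lemma B.2.** *Let $G_1,\dots,G_q$ differ from $G_0$ on pairwise disjoint sets of pairs, all involving $a$. Then $G_0$ and a uniformly random one of $G_1,\dots,G_q$ are $q/(96\Delta^2)$-close at $a$.*

*Proof.* By (1) and the chain rule, the divergences from the transcript under $G_0$ to those under $G_1,\dots,G_q$ sum to at most $12\Delta^2T$. Pinsker's and Jensen's inequalities bound the distance to the mixture by $\sqrt{6\Delta^2T/q}$. ∎

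By convexity of total variation, we may apply this lemma conditionally on randomness shared by the two relations.

**Lemma B.3.** *Let $\mathcal H$ be universal. There are $x\in\{-1,0\}$ and two block types such that every $\{x,1\}$-matrix equals $(G(a,b))_{a\in A,b\in B}$ for some $G\in\mathcal H$ and disjoint blocks $A,B$ of these types. Here chains are listed from top to bottom.*

*Proof.* In a shattered set of size $v$, at least $v/3$ arms use the same two outcomes. One pair of outcomes arises in this way for arbitrarily large $v$. On any $u$ of these arms, each pattern is the row of at least $2^{v-u}$ arms. Thus every matrix over this pair occurs between disjoint sets of arms. Exchanging the two sets if necessary, we may take the pair to be $\{x,1\}$.

Fix an $r\times r$ matrix $X$. Let $Y$ be a uniformly random $u\times u$ matrix over $\{x,1\}$, and put $q=\lfloor u/(2r)\rfloor$. There are at most $u^u$ ways to choose $q$ disjoint ordered $r$-tuples of rows and $q$ such tuples of columns. For each choice, the $q^2$ resulting submatrices are independent, so none equals $X$ with probability $(1-2^{-r^2})^{q^2}$. For large $u$, some $Y$ therefore yields $X$ under every choice.

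Realize this $Y$ in $\mathcal H$. By Ramsey's theorem, we can greedily find $q$ disjoint blocks of size $r$ on each side. So $X$ occurs, in the required order, between two blocks.

Finally, apply this to matrices $X_1,X_2,\dots$, where $X_j$ contains every $j\times j$ matrix as an ordered submatrix. One of the four pairs of types occurs infinitely often, and deleting arms completes the proof. ∎

*Proof of Theorem 2.1.* Since $N_{\mathcal H}$ is nonincreasing in $\varepsilon$, we may assume $\varepsilon\ge2\sqrt{\ln n/n}$.

Use Lemma B.3 with $|B|=\lceil n/10\rceil$ and $A=\{1,\dots,n-|B|\}$. Let $\sigma=1$ if $A$ is a chain and $\sigma=0$ otherwise. Put $m=\lfloor n/1000\rfloor$ and
$$p_a=0.7+\frac{2\sigma(a-1)}{(1-x)|B|}\le0.72\quad(a\le m),\qquad p_a=0.7\quad(a>m).$$
In $G$, the entries $G(a,b)$ are independent, equal to $1$ with probability $p_a$ and to $x$ otherwise. For $a\le m$, define $G^a$ by increasing $p_a$ by $\theta=30\varepsilon\le0.08$. All these relations lie in $\mathcal H$.

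Under $G$, each arm $a\le m$ has
$$n\,\mathbb Es(a)=\sigma(|A|-1)+|B|\big(x+0.7(1-x)\big)>0.$$
The other arms of $A$ have no larger expected score. Each $b\in B$ has $n\,\mathbb Es(b)\le|B|-0.4|A|<0$.

Passing to $G^a$ raises $\mathbb Es(a)$ by at least $3\varepsilon$ and raises no other expected score. By Hoeffding's inequality, all scores are within $\varepsilon$ of their means, except with probability $2ne^{-\varepsilon^2n/2}\le2/n$. In that case $a$ is the only $\varepsilon$-winner.

It remains to show closeness. Under either law, the entries remain independent given any transcript. The conditional law of the next outcome therefore differs between $G$ and $G^a$ only for a duel $(a,b)$ with $b\in B$. For such a duel, let $\pi,\pi'$ be the two posterior probabilities that the entry is $1$. Their log-odds differ by the same amount as the prior log-odds, which is at most $\theta/0.16$. The logistic function is $1/4$-Lipschitz, so $|\pi-\pi'|\le2\theta$.

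By (1), this duel contributes at most $48\Delta^2\theta^2$ to the divergence. By Pinsker's inequality, $G$ and $G^a$ are $1/(384\Delta^2\theta^2)$-close at $a$. Lemma B.1 gives the theorem. ∎

**Remark B.4.** The relations in which no five arms all beat five others form a class that is not universal. Repeat the construction with two antichains of about $n/2$ arms, $x=0$, $p_a=p=n^{-1/2}$ and $\varepsilon=n^{-3/4}\ln n$. The forbidden configuration appears with probability at most $n^{10}(2p)^{25}=o(1)$, and Bernstein's inequality makes $a$ the only $\varepsilon$-winner of $G^a$ with probability $1-o(1)$. Even revealing an entry contributes only $O(\theta^2/p)$ to the divergence. Lemma B.1 thus gives $\Omega(n^2/\ln^2n)$ duels, whereas $n/\varepsilon\le n^{7/4}$.

## C Proofs for Section 3

Let two vectors in $\{-1,0,1\}^n$ have distance $\rho$. By the Chernoff and Bernstein inequalities, each of the following fails with probability at most $(\delta/n)^5$.

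- **(F1)** The empirical distance on $\lceil C_0\lambda/\alpha\rceil$ random coordinates satisfies $\rho\le2\hat\rho+\alpha/4$ and $\hat\rho\le2\rho+\alpha/4$.
- **(F2)** If $r\ge\max\{\rho,\alpha\}$, then $\lceil C_0\lambda r/\alpha^2\rceil$ random coordinates estimate the difference of the two means within $\alpha$.

We use these facts $O(n^2\log n)$ times and assume that none fails.

*Proof of Theorem 3.1.* We first bound the size of separated sets. Suppose $u\ge2$ arms have pairwise distance at least $r>0$. With positive probability, $m=\lceil2\ln n/r\rceil\le4\ln n/r$ random columns distinguish all of them. Natarajan's lemma says that a family of ternary vectors of length $m$ and dimension at most $v$ has at most $(9m)^v$ members. Hence $u\le(36\ln n/r)^v$, and so
$$ur\le36\,n^{1-1/v}\ln n.\tag{2}$$

Consider ESTIMATE$(K,\alpha)$, and note that $\alpha/2<2^{-L}\le\alpha$. Parents exist by maximality. By (F1), an arm in $K_l\setminus K_{l-1}$ is within distance $2^{3-l}$ of its parent. By (F2), each edge is estimated within $\alpha/(L+1)$. The output for $i$ is therefore within $\alpha$ of $s(i)-s(\text{root})$.

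Step 1 and level $L+1$ cost $\tilde O(|K|/\alpha)$ queries. For $l\le L$, (F1) shows that the arms of $K_l$ have pairwise distance at least $2^{-l}/4$. By (2), level $l$ costs $\tilde O(n^{1-1/v}/\alpha^2)$ queries.

We claim that in COWINET the set $K$ always contains $i^*$ and contains only arms with $g_j\le\eta$. This holds at the start. With $\alpha=\eta/8$, the estimate of $i^*$ is within $2\alpha$ of the largest, and every survivor has gap at most $4\alpha=\eta/2$. The claim follows by induction, and so the output is an $\varepsilon$-winner.

A round is run only if $\eta\ge\varepsilon'$, and then $|K|\le2|\{j\ne i^*:g_j\le\eta\}|$. Summing $\tilde O(|K|/\eta+n^{1-1/v}/\eta^2)$ over these dyadic values of $\eta$ gives the bound. ∎

*Proof of Corollaries 3.2 and 3.3.* The upper bounds follow from Theorem 3.1 and the fact that there are fewer than $n^2$ pairs. The lower bounds for universal classes are Theorem 2.1.

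For the remaining bound, let $G$ be an antichain. In $G^a$, let $a$ beat a random one of $\Omega(1/\varepsilon)$ disjoint sets of $\lceil\varepsilon n\rceil$ other arms. Then $a$ is the only $\varepsilon$-winner of $G^a$, and a robust learner must return it. Lemmas B.1 and B.2 give $\Omega(\Delta^{-2}n/\varepsilon)$ duels on $G$. ∎

*Proof of Theorem 3.4.* Let $H$ be the number of members on $n$ arms. Query $\lceil\ln(4H/\delta)/\varepsilon\rceil$ uniformly random entries and choose a consistent member $\hat G$. By a union bound, with probability at least $1-\delta/4$ it differs from $G$ in at most a fraction $\varepsilon$ of the entries. The distances $\rho_i$ between $G(i,\cdot)$ and $\hat G(i,\cdot)$ then sum to at most $\varepsilon n$.

For each $i$, apply (F1) to these two rows with $\alpha=\varepsilon/3$, and then (F2) with $r=2\hat\rho_i+\alpha$. This estimates $s(i)$ within $\varepsilon/3$ using $\tilde O(1/\varepsilon+\rho_i/\varepsilon^2)$ queries. The total is $\tilde O(n/\varepsilon)$, and the largest estimate belongs to an $\varepsilon$-winner.

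For the second claim, $M$ polynomials of degree at most $D$ in $V\le M$ real variables have $O(DM/V)^V$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Take $V=rn$ and $M=\Theta(n^2)$. ∎

## D Proof of Theorem 4.2

Let $D(a)$ be the set of arms beaten by $a$, and call $a$ *maximal* if no arm beats it. We have $ns(a)\le|D(a)|$, with equality for maximal arms. We use three facts about partial orders.

- **(P1)** Any $\ell^2$ arms contain a block of size $\ell$, by Dilworth's theorem.
- **(P2)** From any arm we can *climb* to a maximal arm that equals or beats it, using $n$ queries. Scan all arms once and replace the current arm whenever it is beaten.
- **(P3)** Suppose at least two pairs of nonempty sets $(A_i,B_i)$ satisfy $A_i\succ B_j$ for $i\ne j$, while no arm of $A_i$ beats an arm of $B_i$. Then the sets are disjoint, and all other pairs from different sets are indifferent.

To see (P3), let $i\ne j$. If an arm of $A_i$ equalled or beat an arm of $A_j$, it would beat $B_i$. If an arm of $B_i$ equalled or beat an arm of $B_j$ or of $A_i$, then $A_j$ would beat an arm of $B_j$.

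Each configuration in Definition 4.1 contains the smaller ones of its kind. If $\mathcal H$ contains arbitrarily large ones, it does so for a fixed choice of block types.

### D.1 Exact identification

Querying all pairs gives the quadratic upper bound.

For lonely pairs, let $G$ be an antichain, and let $a$ beat one random other arm in $G^a$.

For thin crowns, take an antichain $A$ of $\lfloor n/3\rfloor$ arms and let the remaining arms form an antichain $B$. Choose a random injection $f:A\to B$. In $G$, each $a\in A$ beats all of $B$ except $f(a)$. In $G^a$, it also beats $f(a)$. Given the other values of $f$, the value $f(a)$ is uniform on at least $n/3$ arms.

In both cases $G^a\in\mathcal H$ and $a$ is its only Copeland winner. Lemmas B.1 and B.2 give $\Omega(n^2/\Delta^2)$.

Now suppose $\mathcal H$ has no $k$-lonely pair and no thin $k$-crown. Build a list of maximal arms, querying the full row of each. While fewer than $3k^2$ arms are listed and some arm is neither listed nor beaten by a listed arm, climb from that arm and list the result. Return the listed arm of largest score. This takes $O(k^2n)$ queries.

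If fewer than $3k^2$ arms are listed, the list contains every maximal arm, and the answer is correct. Otherwise, it suffices to show that some listed arm beats all nonmaximal arms.

Suppose each listed arm $a_i$ fails to beat a nonmaximal arm $b_i$. Some maximal arm beats $b_i$, so fewer than $k$ maximal arms fail to beat it, or there would be a $k$-lonely pair. Draw an arc $i\to j$ when $j\ne i$ and $a_j$ does not beat $b_i$. All out-degrees are below $k$, so Turán's theorem gives $3k^2/(2k+1)\ge k$ indices with no arcs among them. By (P3) they form a thin $k$-crown, a contradiction. This proves (i).

### D.2 Forks and thick crowns

By Corollary 3.2, two claims remain for (ii): the lower bound in the second case, proved here, and the upper bound in the third.

For forks, put $b=\lceil\varepsilon n\rceil$ and $q=\lfloor n/(4b)\rfloor$. Let $G$ consist of $2q$ mutually indifferent blocks of size $b$, grouped in pairs, and at least $n/2$ arms that are indifferent to everything. For each of the latter arms $a$, let $G^a$ make $a$ beat a random one of the $q$ pairs. Then $G^a$ is contained in a large fork. Moreover $ns(a)=2b$, while $ns(i)<b$ for all other arms. Lemmas B.1 and B.2 give $\Omega(\Delta^{-2}n/\varepsilon)$ for all $\varepsilon$.

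For thick crowns, let $\varepsilon\ge n^{-1/2}$ and $q=\lfloor1/(2\varepsilon)\rfloor$. Take a set $A$ of $\lfloor n/10\rfloor$ arms, and split the set $B$ of remaining arms evenly into $B_1,\dots,B_q$. Assign each arm of $A$ independently and uniformly to one of $A_1,\dots,A_q$. Let $G$ be the crown on these blocks, with chains ordered by index.

In $G^a$, move $a$ to a block of its own that beats all of $B$. This relation is contained in a large thick crown, and $ns(a)=|B|$. An arm of $A_i$ has $ns\le|B|-|B_i|+|A_i|$, and an arm of $B_i$ has $ns\le|B_i|$. By the Chernoff bound, with probability $1-o(1)$ all $i$ satisfy $|A_i|\le0.2n/q$. Then
$$|B_i|-|A_i|\ge0.7n/q-1\ge\varepsilon n,$$
and $a$ is the only $\varepsilon$-winner.

Given the other assignments, placing $a$ in $A_i$ changes $G^a$ only on pairs between $a$ and $A_i\cup B_i$. These sets of pairs are disjoint, so Lemmas B.1 and B.2 again give $\Omega(\Delta^{-2}n/\varepsilon)$.

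### D.3 The near-linear case

Suppose $\mathcal H$ has no $k$-fork and no thick $k$-crown. Put $t=30k^2$.

Draw a uniformly random set $S$ of $\min\{n,\lceil C_1\lambda/\varepsilon^2\rceil\}$ arms, with $C_1$ large in terms of $k$, and query all pairs inside it. Call $T(a)=D(a)\cap S$ the *trace* of $a$. By Hoeffding's inequality for sampling without replacement, with probability at least $1-\delta/2$,
$$\big|\,|T(a)|/|S|-|D(a)|/n\,\big|\le\varepsilon/4\quad\text{for all }a.$$
Also $2t/|S|<\varepsilon/2$. So it suffices to find an arm whose trace size is within $2t$ of the largest, and then to climb from it.

Call $Z\subseteq S$ *admissible* if the relation on $S$ extends to a member of $\mathcal H$ by adding an arm that beats exactly $Z$. The trace of every arm outside $S$ is admissible, and admissible sets are downward closed in $S$.

The admissible sets have VC-dimension below $k^2$. Indeed, a set of $k^2$ arms shattered by downward closed sets is an antichain. An added arm that beats exactly $2k$ of them is indifferent to the rest by transitivity, which gives a $k$-fork. By the Sauer–Shelah lemma, there are at most $F=(|S|+1)^{k^2}$ admissible sets.

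An arm is *examined* once it has been queried against all of $S$. Initially these are the arms of $S$. Let $M$ be the largest trace size among the arms examined so far. A set is *frequent* if it is the trace of at least $t$ examined arms outside $S$. It is *large* if it is admissible and has more than $M+2t$ elements.

**Lemma D.1.** *There is $\gamma=\gamma(k)>0$ with the following property. For all nonempty families $\mathcal T$ of frequent sets and $\mathcal Z$ of large sets, some $c\in S$ is such that each of the statements "the set contains $c$" and "the set omits $c$" is false for at least a fraction $\gamma$ of $\mathcal T$ or at least a fraction $\gamma$ of $\mathcal Z$.*

We first finish the algorithm. Process the arms $a\notin S$ one at a time. Start with all frequent sets as $\mathcal T$ and all large sets as $\mathcal Z$. While both are nonempty, query $a$ against the arm $c$ given by the lemma, and discard the sets that contradict the answer. Each query multiplies $|\mathcal T||\mathcal Z|$ by at most $1-\gamma$, so this ends after $O(\gamma^{-1}\ln F)$ queries.

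If $\mathcal Z$ is empty, then $|T(a)|\le M+2t$, and we dismiss $a$. Otherwise $\mathcal T$ is empty, so $T(a)$ is not frequent, and we examine $a$.

Since $M$ never decreases, at the end an examined arm with trace size $M$ is as required. At most $t$ arms outside $S$ are examined per trace. The number of queries is therefore
$$O\big(n\ln F+|S|^2+tF|S|\big)=\tilde O\big(n+\varepsilon^{-2k^2-2}\big),$$
which is $\tilde O(n)$ for $\varepsilon\ge n^{-1/(2k^2+2)}$.

*Proof of Lemma D.1.* Let $r$ be large in terms of $k$ and put $\gamma=1/(2r^2t)$.

Suppose no suitable $c$ exists. Then there is a set $h\subseteq S$ such that, at every $c\in S$, less than a fraction $\gamma$ of each family disagrees with $h$. The set $h$ is downward closed: if $c\in h$ beats $c'\in S$, then most members of $\mathcal Z$ contain $c$ and hence $c'$.

Suppose we assign a set $B(Y)\subseteq S$ of size at most $t$ to each member $Y$ of one of the two families. Drawing $r$ members independently and taking a union bound, we find $Y_1,\dots,Y_r$ such that
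$$Y_j\text{ agrees with }h\text{ on }B(Y_i)\quad\text{for all }i\ne j.\tag{3}$$

*Case 1: $|h|\ge M+t$.* Each $T\in\mathcal T$ has $|h\setminus T|\ge t$. By (P1), choose a block $B(T)\subseteq h\setminus T$ of size $k$, and a block $A(T)$ of $k$ arms with trace $T$.

Take $T_1,\dots,T_r$ as in (3). Then $A(T_j)\succ B(T_i)$ for $i\ne j$, while no arm of $A(T_i)$ beats an arm of $B(T_i)$. As $r\ge4k$, some $k$ indices have the same pair of block types. By (P3) they give a thick $k$-crown, a contradiction.

*Case 2: $|h|<M+t$.* Each $Z\in\mathcal Z$ has $|Z\setminus h|>t$. Let $U$ consist of the top $4k^2$ arms of $Z\setminus h$ in a linear extension. Since $h$ is downward closed, every arm of $Z$ that beats an arm of $U$ lies in $U$. Choose a block $B(Z)\subseteq U$ of size $2k$.

If $B(Z)$ is a chain with top arm $b$, then every arm of $Z\setminus(T(b)\cup U)$ is indifferent to all of $B(Z)$. Since $|T(b)|\le M$, there are more than $2t-4k^2\ge25k^2$ such arms. Choose a block $C(Z)$ of size $5k$ among them.

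Take $Z_1,\dots,Z_r$ as in (3), and write $B_i$ and $C_i$ for their blocks. Let $z_i$ be an added arm witnessing that $Z_i$ is admissible. Each configuration below uses at most one $z_i$ and therefore lies in $\mathcal H$. For $i\ne j$, (3) gives $B_j\cap Z_i=\emptyset$. This has three consequences.

- No arm of $Z_i$ beats an arm of $B_j$, because $Z_i$ is downward closed.
- In particular, the blocks $B_1,\dots,B_r$ are disjoint and mutually indifferent.
- The arm $z_i$ is indifferent to $B_j$, because an arm of $S$ that beat $z_i$ would have a trace larger than $M$.

If some $B_i$ is an antichain, then $z_i$, $B_i$ and one arm from each of $k^2-2k$ other blocks form a $k$-fork. So all $B_i$ are chains.

Split $B_j$ into its upper half $B_j^+$ and lower half $B_j^-$, and let $m_j$ be the top arm of $B_j^-$. Number the arms of each $C_i$ from $1$ to $5k$. Let $X(i,j)$ be the set of positions in $C_i$ beaten by $m_j$. By Ramsey's theorem, for large $r$ there are $k^2$ indices and sets $X_+,X_-$ such that, among these indices,
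$$X(i,j)=X_+\ \text{ for } i<j,\qquad X(i,j)=X_-\ \text{ for } i>j.$$
We keep only these indices.

Suppose $|X_+|\le3k$. Let $i$ be the smallest index, and let $C'\subseteq C_i$ consist of $2k$ arms at positions outside $X_+$. Then $C'$ is indifferent to $B_i$ and to every $B_j^-$ with $j\ne i$.

- If $C'$ is a chain, then $z_i$, $B_i^-$, $k$ arms of $C'$ and $k-2$ other blocks $B_j^-$ form a $k$-fork.
- If $C'$ is an antichain, then $z_i$, $C'$ and $k^2-2k$ arms $m_j$ with $j\ne i$ form a $k$-fork.

Hence $|X_+|>3k$. The same argument with the largest index gives $|X_-|>3k$.

We may therefore choose $k$ positions in $X_+\cap X_-$. Let $C_i'\subseteq C_i$ consist of the arms at these positions. Then $B_j^+\succ m_j\succ C_i'$ for $i\ne j$, while $B_i^+$ is indifferent to $C_i'$. Some $k$ of the blocks $C_i'$ have the same type, and (P3) gives a thick $k$-crown. This contradiction proves the lemma and completes the proof of Theorem 4.2. ∎

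## E Proof of Theorem 4.3

Call a relation *basic* if it has the following form. The arms form three possibly empty chains $A,B,C$ with $A\succ C$ and $C\succ B$. The arms of $A\cup B$ carry labels. An arm $a\in A$ beats $b\in B$ if their labels agree, and loses to it otherwise.

Let $\mathcal H$ consist of the relations without indifferent pairs that become basic after deleting at most one arm. This is a class.

*Upper bound.* On any $u$ columns, a row of a basic relation is determined by its chain, its position relative to those columns, and which of their labels it carries. Members of $\mathcal H$ thus have $O(u^2)$ distinct rows on $u$ columns. Their dimension is therefore at most a constant $v$.

Consider the $r$-th arm of one of the chains. Up to an error of $1$ caused by the exceptional arm, its value $ns$ equals a constant depending on the chain, plus $-2r\pm2w$. The sign also depends only on the chain. For an arm of $A$ or $B$, the number $w$ counts the arms with the same label in the other of these two chains, and for $C$ we put $w=0$.

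Within a chain, the values $w$ of distinct labels sum to at most $n$. For $\eta\ge1/n$, they therefore meet only $O(\eta^{-1/2})$ of the intervals $[j\eta n,(j+1)\eta n)$. For each interval, the condition $g_i\le\eta$ confines $r$ to $O(\eta n)$ values. So $O(n\sqrt\eta)$ arms have gap at most $\eta$.

Summing over dyadic $\eta$ gives $\sum_j1/\max\{g_j,\varepsilon\}=O(n/\sqrt\varepsilon)$. Theorem 3.1 yields the upper bound for $\varepsilon\ge n^{-1/(2v)}$.

*Lower bound.* Let $|A|=|C|=\lfloor2n/5\rfloor$, and put $b=\lceil\varepsilon n\rceil$ and $u=\lfloor1/(10\sqrt\varepsilon)\rfloor$. Split the top $ub$ arms of $A$ into consecutive groups of size $b$. Give label $l$ to the $l$-th group and to $lb$ arms of $B$. This uses at most $bu^2\le n/50$ arms of $B$. Give all other arms distinct unused labels, and call the resulting relation $G$.

Put $R=|A|+|C|-|B|+1$. If the $r$-th arm of $A$ lies in group $l$, it has
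$$ns=R+2(lb-r)\in[R,R+2b).$$
Every other arm has $ns\le R$.

For each arm $a$ in a group, let $G^a$ make $a$ additionally beat a random one of $\Omega(1/\varepsilon)$ disjoint sets of $2b$ unmatched arms of $B$. Then $G^a\in\mathcal H$, with $a$ as the exceptional arm. The value $ns(a)$ rises by $4b$, so $a$ is the only $\varepsilon$-winner. There are $ub=\Omega(n\sqrt\varepsilon)$ such arms, and Lemmas B.1 and B.2 give $\Omega(\Delta^{-2}n/\sqrt\varepsilon)$. ∎
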